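\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}

\title{\Large\bf Distribution-constrained Stopping\\ for Monotone Functions of the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
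We study the problem $\sup_{\tau\sim\mu}\E[\phi(M_\tau)]$, where $M$ is the running maximum of a Brownian motion $B$, $\mu$ is any probability law on $(0,\infty)$, and $\phi$ is any nondecreasing right-continuous function. For linear $\phi$, Beiglb\"ock, Eder, Elgert and Schmock, and recently Deng and Zhang, found a maximizer that is a hitting time of $B-M$.

We prove that there is always a maximizer of the form $\inf\{t>0:B_t\le b(t,M_t)\}$, with $b$ nondecreasing in its second argument. If the value is finite, the Lagrangian dual problem has a solution. If in addition $\phi$ does not attain its supremum, then $b$ can be taken to be the stopping boundary of the penalized problem, and the maximizer is unique, even among randomized stopping times. We also show that the classical inverse first-passage time is optimal up to a factor $4$ for all nonnegative $\phi$ at once. These results extend to Brownian motion with a Lipschitz drift.
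\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion started at $0$, and write $M_t:=B_t^*:=\max_{s\le t}B_s$. Given a probability measure $\mu$ on $(0,\infty)$ and a nondecreasing right-continuous function $\phi:[0,\infty)\to\R$, we study
\begin{equation}\label{eq:problem}
 \sup_{\tau\sim\mu}\E[\phi(M_\tau)],
\end{equation}
where $\tau$ ranges over the stopping times with law $\mu$. By a time change, this is the problem of bounding the maximum of a continuous local martingale when only the law of its total quadratic variation is known.

Optimal stopping with a prescribed law of the stopping time was studied through dynamic programming by Bayraktar and Miller \cite{BM} and K\"allblad \cite{K}, and through a monotonicity principle by Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES}. For $\phi(m)=m$ and $\mu$ with a moment of order $3/2$, \cite[Corollary 1.2]{BEES} gives a maximizer of the form
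\begin{equation}\label{eq:drawdown}
 \inf\{t>0:B_t-M_t\le\beta(t)\}
\end{equation}
with $\beta$ upper semicontinuous. We call \eqref{eq:drawdown} a \emph{drawdown time}. The work closest to ours is that of Deng and Zhang \cite{DZ}. For $\phi(m)=m$ and atomless $\mu$, they obtain $\beta$ from a variational inequality and prove optimality without a moment condition \cite[Theorem 2.12]{DZ}. Neither of these two results asserts that the maximizer is unique. A dual problem is stated in \cite[Remark 3.8]{BEES} and used formally in \cite[Remark 2.13]{DZ}, but a dual solution in continuous time is not constructed there. Deng and Huang \cite{DH} treat rewards depending on $(\tau,B_\tau)$, with several marginals.

In the linear case the solution is the passage time of a single real process across a curve. Such a time is determined by its law, as in the inverse first-passage problem \cite{A,CCCS,EJ}, so the candidate can be built from $\mu$ alone and verified afterwards. This approach is not available for nonlinear $\phi$, because drawdown times are then no longer optimal in general (Proposition~\ref{prop:shape}). We use instead the times
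\begin{equation}\label{eq:taub}
 \tau_b:=\inf\{t>0:B_t\le b(t,M_t)\},\qquad b(t,\cdot)\text{ nondecreasing}.
\end{equation}
These are time-dependent versions of the Az\'ema--Yor times \cite{AY,P}. The boundary now has two arguments, and it has to be found from $\mu$ and $\phi$ together.

Our main result is Theorem~\ref{thm:main}. For every $\mu$ and $\phi$ as above, some $\tau_b$ solves \eqref{eq:problem}. If the value is finite and $\phi$ does not attain its supremum, it is the only solution, and $b$ can be read off from an unconstrained stopping problem. The law $\mu$ may have atoms, and $\phi$ may have jumps and flat pieces. Neither condition for uniqueness can be dropped. In the linear case we obtain, in particular, that the stopping time of \cite{DZ} is the unique maximizer whenever $\int\sqrt t\,\mu(\mathrm dt)<\infty$.

The proof rests on three further results. First, we show that one stopping time with law $\mu$ maximizes every tail probability of $M_\tau$ up to a factor $4$. This replaces all moment and growth conditions.

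Second, we prove that the dual problem has a solution whenever the value is finite. For $C^1$ rewards with $\phi'\le C(1+\phi-\phi(0))$, the multiplier is unique $\mu$-almost everywhere up to a constant, and we express it through the optimal time. Deriving a barrier from a dual solution is an idea familiar from Skorokhod embedding, see for instance \cite{GKP}; in the present setting it is the route sketched in \cite[Remark 2.13]{DZ}. Time-dependent penalties that make a given one-dimensional barrier optimal were studied by Kruse and Strack \cite{KS}.

Third, we show that $(B,M)$ crosses every boundary of the form \eqref{eq:taub} as soon as it touches it, even if the contact takes place on the diagonal $B=M$. Together with a coupling argument, this rules out randomization.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:main} states the results. Section~\ref{sec:tail} proves the crossing property and the tail comparison, and Section~\ref{sec:dual} treats the dual problem. Section~\ref{sec:opt} proves the main theorem, its complements, and the extension to a Lipschitz drift.

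\section{Main results}\label{sec:main}

Throughout, $\mu$ is a probability measure on $(0,\infty)$, and
\[
 p(t):=\mu((t,\infty)),\qquad H:=\inf\{t:p(t)=0\}\in(0,\infty].
\]
The function $\phi$ is nondecreasing and right-continuous. We normalize it by $\phi(0)=0$ and set $\phi=0$ on $(-\infty,0)$. We use the conventions $\inf\varnothing=\infty$ and $\sup\varnothing=-\infty$.

\subsection{Rules and boundaries}

A \emph{rule} is a pair $(W,\sigma)$ consisting of a standard Brownian motion and a finite stopping time on some filtered probability space satisfying the usual conditions. The space may vary, so randomization is allowed. Put
\[
 V:=\sup\big\{\E[\phi(W^*_\sigma)]:(W,\sigma)\text{ is a rule and }\sigma\sim\mu\big\}\in[0,\infty].
\]
A rule with $\sigma\sim\mu$ that attains $V$ is a \emph{maximizer}. The maximizers constructed below are functions of the Brownian path, so they solve \eqref{eq:problem} on any given space.

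\begin{definition}
A \emph{boundary} is an upper semicontinuous function $b:(0,\infty)\times[0,\infty)\to[-\infty,\infty]$ that is nondecreasing in its second argument.
\end{definition}

The map $b\mapsto\cS_b:=\{(t,x,m):x\le b(t,m)\}$ identifies boundaries with the closed subsets $\cS$ of $(0,\infty)\times\R\times[0,\infty)$ such that
\begin{equation}\label{eq:monotone}
 (t,x,m)\in\cS,\quad x'\le x,\quad m'\ge m\quad\Longrightarrow\quad(t,x',m')\in\cS.
\end{equation}
With $Z_t:=(t,B_t,M_t)$ we have $\tau_b=\inf\{t>0:Z_t\in\cS_b\}$. We also need the strict versions
\[
 \cS_b^\circ:=\{(t,x,m):(t,x+\varepsilon,m-\varepsilon)\in\cS_b\text{ for some }\varepsilon>0\},\qquad
 \tau_b^\circ:=\inf\{t>0:Z_t\in\cS_b^\circ\}.
\]

\begin{proposition}\label{prop:cross}
For every boundary $b$, $\tau_b=\tau_b^\circ$ almost surely.
\end{proposition}

For boundaries depending on $t$ only, this is known; see \cite[Proposition 2]{CCCS} and \cite[Lemma 6.2]{EJ}.

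\subsection{A tail comparison for the maximum}

\begin{theorem}\label{thm:tail}
There is an upper semicontinuous $\beta_R:(0,\infty)\to[-\infty,\infty]$ such that $\tau_R:=\inf\{t>0:B_t\le\beta_R(t)\}$ has law $\mu$ and, for every rule $(W,\sigma)$ with $\sigma\sim\mu$,
\begin{equation}\label{eq:tail}
 \Pbb(W^*_\sigma\ge K)\le4\,\Pbb(M_{\tau_R}\ge K),\qquad K>0.
\end{equation}
Consequently $V\le4\,\E[\phi(M_{\tau_R})]$. If $V<\infty$, the variables $\phi(W^*_\sigma)$ with $\sigma\sim\mu$ are uniformly integrable.
\end{theorem}

The time $\tau_R$ is the classical solution of the inverse first-passage problem \cite{A,EJ}. The new assertion is \eqref{eq:tail}. We do not claim that $4$ is the best constant.

\subsection{Solvability of the dual problem}

Let $\cL$ be the set of nondecreasing left-continuous functions $\Lambda:[0,\infty)\to[0,\infty]$ with $\Lambda(0)=0$, $\Lambda=\infty$ on $(H,\infty)$, and $\int\Lambda\dd\mu<\infty$. Every $\Lambda\in\cL$ is finite on $[0,H)$. Given $\Lambda\in\cL$ and $0\le t<H$, call a rule \emph{admissible at $t$} if $\E[\Lambda(t+\sigma)]<\infty$. For such a rule, $m\ge0$ and $x\le m$, let
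\begin{equation}\label{eq:J}
 J(t,x,m;\sigma):=\E\big[(\phi(x+W^*_\sigma)-\phi(m))^+\big]-\E\big[\Lambda(t+\sigma)-\Lambda(t)\big].
\end{equation}
We call the two expectations the \emph{gain} and the \emph{cost}. Define
\[
 v^\Lambda(t,x,m):=\sup_{\sigma}J(t,x,m;\sigma)\in[0,\infty],\qquad
 b^\Lambda(t,m):=\sup\{x\le m:v^\Lambda(t,x,m)=0\},
\]
where the first supremum is over the rules admissible at $t$. For $t\ge H$ put $b^\Lambda(t,m):=m$. Formally, $b^\Lambda$ is the free boundary of the variational inequality
\[
 \min\{\Lambda'-v_t-\tfrac12v_{xx},\,v\}=0\quad(x<m),\qquad v_m+\phi'=0\quad(x=m).
\]
Since $\Lambda$ and $\phi$ may jump, the proofs use only the probabilistic definition.

\begin{theorem}\label{thm:dual}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\Lambda\in\cL$, the function $b^\Lambda$ is a boundary. For $0<t<H$ and $x\le m$, we have $v^\Lambda(t,x,m)=0$ if and only if $x\le b^\Lambda(t,m)$.
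\item If $V<\infty$, then
\begin{equation}\label{eq:dual}
 V=\min_{\Lambda\in\cL}\Big\{v^\Lambda(0,0,0)+\int\Lambda\dd\mu\Big\},
\end{equation}
and the minimum is attained.
\end{enumerate}
\end{theorem}

A minimizer in \eqref{eq:dual} is called an \emph{optimal multiplier}.

\subsection{Recovery of the law and optimality}

Uniqueness will require that $\phi$ does not attain its supremum:
\begin{equation}\label{eq:nonsat}
 \phi(m)<\sup\phi\qquad\text{for every }m\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a boundary $b$ such that $\tau_b\sim\mu$ and $\E[\phi(M_{\tau_b})]=V$. Here $V$ may be infinite.
\item Assume \eqref{eq:nonsat} and $V<\infty$, and let $\Lambda$ be any optimal multiplier. Then $\tau_{b^\Lambda}$ has law $\mu$ and is a maximizer. Every maximizer $(B,\tau)$ satisfies $\tau=\tau_{b^\Lambda}$ almost surely.
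\item Assume \eqref{eq:nonsat}, $H<\infty$ and $\E[\phi(M_H)]<\infty$. If $\Lambda$ is any element of $\cL$ with $\tau_{b^\Lambda}\sim\mu$, then $\tau_{b^\Lambda}$ is the maximizer.
\end{enumerate}
\end{theorem}

Under the assumptions of (iii), the unconstrained stopping problem and the law constraint thus determine exactly one stopping time. For smooth rewards, the optimal time in turn determines the multiplier. Let $(\cF^B_t)$ be the augmented filtration of $B$.

\begin{proposition}\label{prop:hedge}
Assume $V<\infty$, $\phi\in C^1([0,\infty))$ and $\phi'\le C(1+\phi)$ for a constant $C$. Let $\tau=\tau_b$ be a maximizer and $\Lambda$ an optimal multiplier. Then, almost surely,
\begin{equation}\label{eq:hedge}
 \phi(M_\tau)=v^\Lambda(0,0,0)+\Lambda(\tau)+\int_0^\tau\E\big[\phi'(M_\tau)\1_{\{M_\tau>M_t\}}\,\big|\,\cF^B_t\big]\dd B_t.
\end{equation}
In particular, the difference of two optimal multipliers is $\mu$-almost everywhere constant.
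\end{proposition}

The next result describes how the tolerated drawdown depends on the current maximum. It also shows that the drawdown form is special to linear rewards.

\begin{proposition}\label{prop:shape}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\Lambda\in\cL$. The function $m\mapsto m-b^\Lambda(t,m)$ is nondecreasing if $\phi$ is convex on $[0,\infty)$, and nonincreasing if $\phi$ is concave there. If $\phi$ is linear, $\tau_{b^\Lambda}$ is a drawdown time.
\item Suppose that $\E[\phi(M_3)]<\infty$ and that, for every atomless $\mu$ on $[1,3]$, some drawdown time is a maximizer. Then $\phi$ is linear on $[0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{remark}[The linear case]
Let $\phi(m)=m$. Then $V<\infty$ if and only if $\int\sqrt t\,\mu(\mathrm dt)<\infty$: use the Burkholder--Davis--Gundy inequality in one direction and a time independent of $B$ in the other. In that case the maximizer is unique and is a drawdown time. This contains \cite[Theorem 2.12]{DZ}, including its case of infinite value. Indeed, two drawdown times with the same law agree almost surely \cite[Lemma 4.4]{BEES}. So if $\tau\sim\mu$ is a drawdown time, then $\tau\wedge T$ is the maximizer for its own law, and one lets $T\to\infty$.
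\end{remark}

\begin{remark}[Sharpness]
(a) Suppose that $\phi$ is constant on $[K,\infty)$, and let $\mu=q\delta_1+(1-q)\delta_2$ with $0<q<\Pbb(M_1\ge K)$. For every $A\in\cF_1^B$ with $A\subset\{M_1\ge K\}$ and $\Pbb(A)=q$, the time $\tau=2-\1_A$ satisfies $\phi(M_\tau)=\phi(M_2)$ and is a maximizer. So \eqref{eq:nonsat} is necessary and sufficient for uniqueness to hold for all $\mu$ with $V<\infty$.

(b) If $\phi(m)=m$ and $V=\infty$, then both $\tau_R$ and a time independent of $B$ are maximizers.

(c) An atom at $0$ of mass in $(0,1)$ cannot be produced by any $\tau_b$, by Blumenthal's zero--one law.

(d) No choice of stopping time makes \eqref{eq:tail} true with constant $1$ for all $\mu$. For $\mu$ on $[1,3]$ such a time would be the maximizer for $\phi(m)=m$, hence a drawdown time. It would also be optimal for $\phi(m)=m^2$, contrary to Proposition~\ref{prop:shape}(ii).
\end{remark}

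Finally, we allow a drift. This covers the Ornstein--Uhlenbeck process and, after a change of $\phi$, geometric Brownian motion.

\begin{theorem}\label{thm:drift}
Let $\kappa:[0,\infty)\times\R\to\R$ be Lipschitz. For a Brownian motion $W$, let $X^{t,x}[W]$ solve
\[
 X_s=x+\int_0^s\kappa(t+r,X_r)\dd r+W_s.
\]
Proposition~\ref{prop:cross} and Theorems~\ref{thm:tail}, \ref{thm:dual} and \ref{thm:main} remain true when the stopped process is $X^{0,0}$, $M$ is its running maximum, and $x+W$ in \eqref{eq:J} is replaced by $X^{t,x}[W]$.
\end{theorem}

\section{Proof of the tail comparison}\label{sec:tail}

\subsection{Crossing and compactness of boundaries}

The first step below adapts the argument of \cite[Lemma 6.2]{EJ}. The second reduces contacts on the diagonal to the first, by looking at a last contact time.

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Write $\cS=\cS_b$. Since $\cS^\circ_b\subset\cS$, it suffices to show that, almost surely,
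\begin{equation}\label{eq:crossclaim}
 \tau_b^\circ\le t\quad\text{for every $t>0$ with }Z_t\in\cS.
\end{equation}

\noindent\emph{Step 1: contacts with $B_t<M_t$.} Fix a rational $r>0$. For $(x,m)\in\R^2$ let
\[
 \theta_r(x,m):=\inf\{s\ge r:(s,x+B_s-B_r,m)\in\cS\}.
\]
As $\cS$ is closed, this is a lower semicontinuous, hence Borel, function of $(x,m)$ and of the increments of $B$ after time $r$. By \eqref{eq:monotone}, $\varepsilon\mapsto\theta_r(x+\varepsilon,m-\varepsilon)$ is nondecreasing. For fixed increments, the relation
\begin{equation}\label{eq:rightcont}
 \lim_{\varepsilon\downarrow0}\theta_r(x+\varepsilon,m-\varepsilon)=\theta_r(x,m)
\end{equation}
therefore fails at no more than countably many points of each line $x+m=\text{const}$. Thus it holds Lebesgue-almost everywhere. The pair $(B_r,M_r)$ has a density and is independent of the increments. So, almost surely, \eqref{eq:rightcont} holds at $(x,m)=(B_r,M_r)$ for all rational $r>0$.

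On this event, suppose that $Z_t\in\cS$ and $B_t<M_t$. Choose a rational $r\in(0,t)$ with $M_r=M_t$, so that $\theta_r(B_r,M_r)\le t$. For any $\delta>0$, \eqref{eq:rightcont} gives $\varepsilon>0$ and $s\in[r,t+\delta]$ with $(s,B_s+\varepsilon,M_r-\varepsilon)\in\cS$. Since $M_s\ge M_r$, we get $Z_s\in\cS_b^\circ$. Hence $\tau_b^\circ\le t$.

\smallskip
\noindent\emph{Step 2: contacts with $B_t=M_t$.} The set $\Gamma:=\{(t,x):(t,x,x)\in\cS\}$ is closed in $(0,\infty)\times\R$. For rationals $0<r<q$, let $L$ be the last $s\in[r,q]$ with $(s,B_s)\in\Gamma$, on the event that there is one. We claim that $B_L<M_L$ almost surely on this event.

The process $\tilde B_s:=sB_{1/s}$ is a Brownian motion. The time $\eta:=1/L$ is the first $s\in[1/q,1/r]$ with $(1/s,\tilde B_s/s)\in\Gamma$, so it is a stopping time of $\tilde B$. If $B_L=M_L$, then
\[
 \tilde B_{\eta+h}-\tilde B_\eta\le h\,\tilde B_\eta/\eta\qquad\text{for all }h\ge0.
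\]
This has probability zero by the strong Markov property, because $\limsup_{h\downarrow0}W_h/h=\infty$ almost surely for a Brownian motion $W$. The claim follows.

Now suppose that $Z_t\in\cS$ and $B_t=M_t$. For rationals $0<r<t<q$, the time $L$ exists. By \eqref{eq:monotone} we have $Z_L\in\cS$, and $B_L<M_L$ by the claim. Step 1 gives $\tau_b^\circ\le L\le q$. Letting $q\downarrow t$ proves \eqref{eq:crossclaim}.
\end{proof}

We can now extend the compactness argument of Anulova \cite{A} to our boundaries.

\begin{lemma}\label{lem:compact}
Let $b_n$ be boundaries such that the laws of $\tau_{b_n}$ converge weakly to $\mu$. There is a boundary $b$ such that $\tau_b\sim\mu$ and, along a subsequence, $\tau_{b_n}\to\tau_b$ almost surely. If every $b_n(t,m)$ is independent of $m$, so is $b(t,m)$. The same holds for $b_n(t,m)-m$ and $b(t,m)-m$.
\end{lemma}

\begin{proof}
Closed subsets of a locally compact separable metric space are sequentially compact for Kuratowski convergence. So, along a subsequence, there is a closed set $\cS$ with two properties: each point of $\cS$ is a limit of points $z_n\in\cS_{b_n}$, and each cluster point of such points with positive time coordinate lies in $\cS$. Property \eqref{eq:monotone} passes to the limit, so $\cS=\cS_b$ for a boundary $b$. Invariance under the maps $(t,x,m)\mapsto(t,x,m')$, or under $(t,x,m)\mapsto(t,x-m+m',m')$, passes to the limit as well. This gives the last two assertions.

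Suppose that $(t,B_t+\varepsilon,M_t-\varepsilon)\in\cS$, and let $(t_n,x_n,m_n)\in\cS_{b_n}$ converge to this point. For large $n$ we have $B_{t_n}\le x_n$ and $M_{t_n}\ge m_n$, so $\tau_{b_n}\le t_n$. Hence $\limsup_n\tau_{b_n}\le\tau_b^\circ=\tau_b$ almost surely. Conversely, if $t\in(0,\infty)$ is a cluster point of $(\tau_{b_n})$, then $Z_t\in\cS$, so $t\ge\tau_b$.

Almost surely, then, $(\tau_{b_n})$ has no cluster points in $[0,\infty]$ other than $0$ and $\tau_b$. Moreover $\limsup_n\Pbb(\tau_{b_n}\le a)\le\mu((0,a])$, which tends to $0$ as $a\downarrow0$. It follows that $\tau_{b_n}\to\tau_b$ in probability in $[0,\infty]$. Thus $\tau_b\sim\mu$, and a further subsequence converges almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

\noindent\emph{Step 1: discrete case.} Fix $\delta>0$ and let $t_j:=j\delta$. Since $B_{t_j}$ has no atoms for $j\ge1$, we can choose $\beta_j\in[-\infty,\infty]$ recursively, as in \cite[Section 4]{EJ}, so that
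\[
 \tau:=\min\{t_j:j\ge1,\ B_{t_j}\le\beta_j\}
\]
satisfies $\Pbb(\tau>t_j)=p(t_j)$ for all $j$. Let $(B,\rho)$ be any rule such that $\rho$ has the same law as $\tau$. Fix $K>0$, let $T_K$ be the hitting time of $K$, and put $a:=\Pbb(T_K\le\tau)>0$. We prove that
\begin{equation}\label{eq:discrete}
 \Pbb(T_K\le\rho)\le4a.
\end{equation}

Let $\xi_j:=B_{t_j\wedge T_K}$. For $\sigma\in\{\rho,\tau\}$ and $x\le K$, define
\[
 F_j^\sigma(x):=\Pbb(\xi_j\ge x,\ \sigma\ge t_j\wedge T_K),\qquad
 G_j^\sigma(x):=\Pbb(\xi_j\ge x,\ \sigma\ge t_{j+1}\wedge T_K).
\]
Note that $F_j^\sigma(K)=\Pbb(T_K\le\sigma\wedge t_j)$, so $F_j^\tau(K)\le a$. The event
\[
 A_j^\sigma:=\{\sigma\ge t_{j+1}\wedge T_K\}=\{\sigma>t_j\}\cup\{T_K\le\sigma\le t_j\}
\]
belongs to $\cF_{t_j}$. By the Markov property, $F_{j+1}^\sigma(x)=\E[h_x(\xi_j);A_j^\sigma]$. Here $h_x(y)$ is the probability that Brownian motion started at $y$ and absorbed at $K$ is at least $x$ after time $\delta$. This function is nonnegative and nondecreasing in $y$. Integrating over its level sets gives
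\begin{equation}\label{eq:propagate}
 G_j^\rho\le2G_j^\tau\quad\Longrightarrow\quad F_{j+1}^\rho\le2F_{j+1}^\tau.
\end{equation}
For $j\ge1$ we also have
\begin{equation}\label{eq:kill}
 G_j^\rho(x)\le\min\{F_j^\rho(x),\,p(t_j)+F_j^\rho(K)\},\qquad
 G_j^\tau(x)\ge\min\{F_j^\tau(x),\,p(t_j)\}.
\end{equation}
The first inequality follows from the form of $A_j^\rho$. For the second, observe that $F_j^\tau(x)-G_j^\tau(x)=\Pbb(B_{t_j}\ge x,\ \tau=t_j<T_K)$, which vanishes if $x>\beta_j$. If $x\le\beta_j$, then $\xi_j\ge x$ on $\{\tau>t_j\}$, so $G_j^\tau(x)\ge p(t_j)$.

Let $N$ be the first index $j\ge1$ with $p(t_j)<2a$. We claim that $F_j^\rho\le2F_j^\tau$ for $1\le j\le N$. For $j=1$ this follows from $G_0^\rho=G_0^\tau$ and \eqref{eq:propagate}. If it holds for some $j<N$, then
\[
 p(t_j)+F_j^\rho(K)\le p(t_j)+2a\le2p(t_j).
\]
So \eqref{eq:kill} gives $G_j^\rho\le2G_j^\tau$, and \eqref{eq:propagate} gives the claim for $j+1$. Finally, $\Pbb(T_K\le\rho)\le F_N^\rho(K)+p(t_N)\le4a$, which is \eqref{eq:discrete}.

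\smallskip
\noindent\emph{Step 2: passage to the limit.} Let $\tau_n$ be the time of Step 1 for $\delta=1/n$. It is the hitting time of the boundary equal to $\beta_j$ at $t=t_j$ and to $-\infty$ at other times. By Lemma~\ref{lem:compact}, a subsequence converges almost surely to a time $\tau_R\sim\mu$ of the required form. If $(W,\sigma)$ is a rule with $\sigma\sim\mu$, then $\lceil n\sigma\rceil/n\ge\sigma$ is a stopping time with the law of $\tau_n$. By \eqref{eq:discrete} and the portmanteau theorem, along the subsequence,
\[
 \Pbb(W^*_\sigma\ge K)\le4\limsup_n\Pbb(M_{\tau_n}\ge K)\le4\,\Pbb(M_{\tau_R}\ge K).
\]
Integrating against $\mathrm d(\phi(K)-c)^+$ gives $\E[(\phi(W^*_\sigma)-c)^+]\le4\,\E[(\phi(M_{\tau_R})-c)^+]$ for all $c\ge0$. The remaining assertions follow by taking $c=0$ and $c\to\infty$. \qed

\section{Proof of the duality theorem}\label{sec:dual}

We use some standard facts about randomized stopping; compare \cite{BC} and \cite[Section 5]{BEES}. A Brownian motion $W$ and a random time $\sigma$ form a rule for some filtration if and only if, for each $s$, the pair $(W_{\cdot\wedge s},\sigma\wedge s)$ is independent of $W_{s+\cdot}-W_s$. This condition is preserved by mixtures and weak limits, and it can be tested with countably many functions. Together with the strong Markov property, it gives the following.
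\begin{enumerate}[label=(R\arabic*)]
\item If the value $\sigma=\infty$ is allowed, the laws of rules form a convex, weakly compact set of measures on $C([0,\infty))\times[0,\infty]$.
\item If $(B,\tau)$ and $(W,\sigma)$ are independent rules and the event $A$ is determined by $(B_{\cdot\wedge\tau},\tau)$, then $(B_{\cdot\wedge\tau}+W_{(\cdot-\tau)^+},\,\tau+\sigma\1_A)$ is a rule.
\item If $(B,\tau)$ is a rule and $t\ge0$, the conditional law of $(B_{t+\cdot}-B_t,(\tau-t)^+)$ given $\cF_t$ is almost surely the law of a rule.
\end{enumerate}

\subsection{Properties of the penalized problem}

To handle the jumps of $\phi$ and $\Lambda$, we perturb a rule so that it stops strictly earlier and reaches a strictly higher maximum.

\begin{lemma}\label{lem:perturb}
Let $(W,\sigma)$ be a rule with $\sigma\le T<\infty$. There are constants $c_n\in(0,1)$, processes $W^n$, and probability measures $\Q_n$ with $\mathrm d\Q_n/\mathrm d\Pbb\to1$ almost surely and in $L^1$, such that $(W^n,c_n\sigma)$ is a rule under $\Q_n$ and, almost surely on $\{W^*_\sigma>0\}$,
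\[
 (W^n)^*_{c_n\sigma}>W^*_\sigma\qquad\text{for all large }n.
\]
\end{lemma}

\begin{proof}
For $n\ge2$ let $c_n:=(1-n^{-2})^2$ and
\[
 W^n_s:=\sqrt{c_n}\,W_{s/c_n}+\frac{s\wedge c_nT}{n},\qquad
 \frac{\mathrm d\Q_n}{\mathrm d\Pbb}:=\exp\Big(-\frac{\sqrt{c_n}\,W_T}{n}-\frac{c_nT}{2n^2}\Big).
\]
By scaling and Girsanov's theorem, $W^n$ is a $\Q_n$-Brownian motion for the filtration $(\cF_{s/c_n})$, in which $c_n\sigma$ is a stopping time. The densities converge pointwise, and in $L^1$ by Scheff\'e's lemma. If $W^*_\sigma=W_\theta>0$ with $\theta\le\sigma$, then $\theta>0$, and
$W^n_{c_n\theta}-W_\theta=c_n\theta/n-W_\theta/n^2$ is positive for large $n$.
\end{proof}

Fix $\Lambda\in\cL$ and write $v=v^\Lambda$ and $z=(t,x,m)$. For a rule with $\sigma\le T<\infty$ and for $t+T<H$, define
\[
 J^-(z;\sigma):=\E\Big[\big(\phi((x+W^*_\sigma)-)-\phi(m)\big)^+\Big]-\E\Big[\big(\Lambda((t+\sigma)+)-\Lambda(t)\big)\1_{\{\sigma>0\}}\Big],
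\]
where $\phi(\cdot-)$ and $\Lambda(\cdot+)$ are one-sided limits. Clearly $J^-\le J$.

\begin{lemma}\label{lem:lsc}
Each function $J^-(\cdot;\sigma)$ is lower semicontinuous on $\{t+T<H\}$. Moreover,
\[
 v(z)=\sup J(z;\sigma)=\sup J^-(z;\sigma),
\]
where both suprema are over the rules with $\sigma\le T$ for some $T<H-t$.
\end{lemma}

\begin{proof}
The functions $\phi(\cdot-)$, $-\phi$, $-\Lambda(\cdot+)$ and $\Lambda$ are lower semicontinuous, and the cost integrand is locally bounded in $z$. Fatou's lemma gives the first assertion.

Let $(W,\sigma)$ be admissible at $t$, so that $\sigma\le H-t$. The cost of $\sigma\wedge T$ is at most that of $\sigma$. As $T\uparrow H-t$, we have $W^*_{\sigma\wedge T}=W^*_\sigma$ eventually, almost surely. When $\sigma=H-t<\infty$, this uses $W_{H-t}<W^*_{H-t}$. By monotone convergence the gains converge, which proves the first equality.

Now let $\sigma\le T<H-t$ and apply Lemma~\ref{lem:perturb}. On $\{\sigma>0\}$ we have $\Lambda((t+c_n\sigma)+)\le\Lambda(t+\sigma)\le\Lambda(t+T)$. On $\{W^*_\sigma>0\}$ we have $\phi((x+(W^n)^*_{c_n\sigma})-)\ge\phi(x+W^*_\sigma)$ for large $n$. On $\{W^*_\sigma=0\}$ the gain integrand in \eqref{eq:J} is zero, as $x\le m$. Fatou's lemma for the gain and $L^1$ convergence of the densities for the cost give $\liminf_nJ^-(z;c_n\sigma)\ge J(z;\sigma)$, the left side being computed for $W^n$ under $\Q_n$. This proves the second equality.
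\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

By Lemma~\ref{lem:lsc}, $\{v=0\}$ is relatively closed in $\{t<H,\ x\le m\}$. By \eqref{eq:J}, $v$ is nondecreasing in $x$ and nonincreasing in $m$. So the set
\[
 \{0<t<H,\ x\le m,\ v=0\}\cup\{t\ge H,\ x\le m\}
\]
is closed and satisfies \eqref{eq:monotone}. This proves (i).

For (ii), every rule with $\sigma\sim\mu$ is admissible at $0$ and has cost $\int\Lambda\dd\mu$. Hence $V\le v^\Lambda(0,0,0)+\int\Lambda\dd\mu$ for every $\Lambda\in\cL$. We construct a multiplier satisfying the reverse inequality.

\smallskip
\noindent\emph{Step 1: finitely many constraints.} Let $(t_i)_{i\ge1}$ be dense in $(0,H)$, and let $\phi_n:=\phi\wedge n$. In this step we allow $\sigma=\infty$ if $H=\infty$, with reward $\sup\phi_n$. The reward $\phi_n(W^*_\sigma)$ is then a bounded upper semicontinuous function of $(W,\sigma)$. Let $\mathcal C_k$ be the set of laws of rules with
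\[
 \sigma\le H,\qquad\Pbb(\sigma>t_i)\le p(t_i)\quad(i\le k).
\]
By (R1), these are decreasing compact sets. So the maximum of $\E[\phi_n(W^*_\sigma)]$ over $\mathcal C_k$ decreases to its maximum over $\bigcap_k\mathcal C_k$.

For a law in the intersection, right-continuity gives $\Pbb(\sigma>t)\le p(t)$ for all $t$. The quantile coupling then yields $\sigma'\ge\sigma$ with law $\mu$, where $\sigma'$ is a function of $\sigma$ and an independent uniform variable. It is a stopping time once that variable is added to $\cF_0$. As the reward is nondecreasing in time, the maximum over the intersection is at most $V$.

Choose $k=k(n)$ so that the maximum over $\mathcal C_k$ is at most $V+1/n$. The objective and the $k$ constraints are affine on the convex set of laws of rules with $\sigma\le H$, and $\sigma=0$ satisfies all $k$ constraints strictly. The Lagrange multiplier theorem under Slater's condition \cite[Section 8.3]{L} gives $\lambda_i\ge0$ such that $\Lambda_n:=\sum_{i\le k}\lambda_i\1_{(t_i,\infty)}$ satisfies
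\begin{equation}\label{eq:lagrange}
 \E[\phi_n(W^*_\sigma)-\Lambda_n(\sigma)]+\int\Lambda_n\dd\mu\le V+\frac1n
 \qquad\text{for every rule with }\sigma\le H.
\end{equation}

\noindent\emph{Step 2: limit of the multipliers.} Taking $\sigma=0$ gives $p(t)\Lambda_n(t)\le\int\Lambda_n\dd\mu\le V+1$. By Helly's theorem, a subsequence converges pointwise on $[0,H)$ to a finite nondecreasing function $\tilde\Lambda$ with $\tilde\Lambda(0)=0$. Put $\Lambda(0):=0$, $\Lambda(t):=\tilde\Lambda(t-)$ for finite $t\in(0,H]$, and $\Lambda:=\infty$ on $(H,\infty)$. Along the subsequence, $\Lambda\le\liminf_n\Lambda_n$ at all finite $t\le H$. By Fatou's lemma, $\int\Lambda\dd\mu\le\liminf_n\int\Lambda_n\dd\mu$, so $\Lambda\in\cL$.

For a rule with $\sigma\le T<H$, monotone and bounded convergence in \eqref{eq:lagrange} give
\[
 \E[\phi(W^*_\sigma)]\le\E[\tilde\Lambda(\sigma)]+V-\int\Lambda\dd\mu.
\]
Apply this to the perturbed rules of Lemma~\ref{lem:perturb}, and use $\tilde\Lambda(c_n\sigma)\le\Lambda(\sigma)\le\Lambda(T)$. By Fatou's lemma on the left, the inequality holds with $\Lambda$ in place of $\tilde\Lambda$. Lemma~\ref{lem:lsc} now gives $v^\Lambda(0,0,0)\le V-\int\Lambda\dd\mu$. \qed

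\section{Proof of the law recovery and optimality}\label{sec:opt}

\subsection{Solutions of the penalized problem}

In this subsection we assume \eqref{eq:nonsat}, fix $\Lambda\in\cL$, and write $v=v^\Lambda$ and $b=b^\Lambda$. We first show that raising the starting point gives a strict improvement. Translating the path is not enough, because $\phi$ may be flat or the old maximum may never be reached. We use Doeblin's coupling instead.

\begin{lemma}\label{lem:strict}
Let $t<H$ and $x<x'\le m$. Let $(W,\sigma)$ be admissible at $t$, with $\sigma>0$ almost surely and $J(t,x,m;\sigma)<\infty$. Then $J(t,x,m;\sigma)<v(t,x',m)$.
\end{lemma}

\begin{proof}
Adjoin an independent Brownian motion $W'$, and put
\[
 \zeta:=\inf\{s:x'+W'_s=x+W_s\},\qquad W''_s:=W'_{s\wedge\zeta}+W_s-W_{s\wedge\zeta}.
\]
By L\'evy's theorem, $W''$ is a Brownian motion in the joint filtration. So $(W'',\sigma)$ is a rule with the same cost as $(W,\sigma)$. Since $x'+W''\ge x+W$, we have
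\begin{equation}\label{eq:couple}
 \phi\big(m\vee(x'+(W'')^*_\sigma)\big)\ge\phi\big(m\vee(x+W^*_\sigma)\big).
\end{equation}
Condition on $(W,\sigma)$, where $0<\sigma<\infty$. By \eqref{eq:nonsat}, there is a level $k$ such that $\phi(k)$ exceeds the right side of \eqref{eq:couple}. The continuous paths $w$ started at $0$ with $x'+w>x+W$ on $[0,\sigma]$ and $x'+w_\sigma>k$ form a nonempty open set, which has positive Wiener measure. When $W'$ lies in this set, \eqref{eq:couple} is strict. So the gain of $(W'',\sigma)$ from $x'$ is strictly larger than the finite gain of $(W,\sigma)$ from $x$.
\end{proof}

The next statement places an optimal time between two hitting times. It plays the role of \cite[Lemma 3.7]{BEES}.

\begin{proposition}\label{prop:sandwich}
Let $0\le r<H$. Suppose that $(B,\tau)$ maximizes $J(0,0,0;\sigma)$ among the rules admissible at $0$ with $\sigma\ge r$, that the maximum is finite, and that $\tau>0$. Then, almost surely,
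\[
 \tau_b\le\tau\le\inf\{t>r:Z_t\in\cS_b^\circ\}.
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.} By Lemma~\ref{lem:lsc}, $\{v>0\}$ is the union of the relatively open sets $\{z:t+T<H,\ J^-(z;\sigma)>0\}$, over all $T$ and all rules with $\sigma\le T$. By the Lindel\"of property, countably many of these sets cover it.

Suppose that $\Pbb(\tau<H,\ v(Z_\tau)>0)>0$. Then there are a rule $(W,\sigma)$ with $\sigma\le T$ and a number $T'<H$ such that
\[
 A:=\{\tau+T\le T',\ J^-(Z_\tau;\sigma)>0\}
\]
has positive probability. Continue on $A$ with an independent copy of $(W,\sigma)$, as in (R2). The new rule is admissible, and its payoff exceeds that of $\tau$ by $\E[J(Z_\tau;\sigma);A]>0$. This is a contradiction. Hence, almost surely, $\tau=H$ or $v(Z_\tau)=0$. In both cases $Z_\tau\in\cS_b$, and so $\tau_b\le\tau$.

\smallskip
\emph{Upper bound.} Fix $(t,x',m')\in\cS_b$ with $t>r$. We claim that
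\[
 A:=\{\tau>t,\ B_t<x',\ M_t\ge m'\}\in\cF_t
\]
is a null set. This is clear if $t\ge H$, so let $t<H$. On $A$ we have $B_t<x'\le M_t$ and $v(t,x',M_t)=0$. By (R3), for almost every $\omega\in A$, the conditional law of $(B_{t+\cdot}-B_t,\tau-t)$ is the law of a rule, with stopping time $\sigma^\omega>0$. Its gain and cost are finite, because $\phi(M_\tau)$ and $\Lambda(\tau)$ are integrable. Lemma~\ref{lem:strict} gives $J(Z_t(\omega);\sigma^\omega)<0$. If $\Pbb(A)>0$, the stopping time equal to $t$ on $A$ and to $\tau$ elsewhere would therefore be strictly better than $\tau$. This proves the claim.

Apply the claim to all points of a countable dense subset of $\cS_b\cap\{t>r\}$. Suppose that $r<s<\tau$ and $(s,B_s+\varepsilon,M_s-\varepsilon)\in\cS_b$ for some $\varepsilon>0$. Any point $(t,x',m')$ of the dense set close enough to this one satisfies $t<\tau$, $B_t<x'$ and $M_t>m'$, by continuity of the path. So the existence of such an $s$ has probability zero.
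\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Part (ii).} By (R1), the laws of rules with $\sigma\sim\mu$ form a nonempty compact set. By the uniform integrability in Theorem~\ref{thm:tail}, $\E[\phi(W^*_\sigma)]$ is on this set the uniform limit of the upper semicontinuous functionals $\E[\phi(W^*_\sigma)\wedge n]$. So a maximizer exists.

Let $(B,\tau)$ be any maximizer. Then $\tau>0$, and since $\Lambda$ is an optimal multiplier,
\[
 J(0,0,0;\tau)=V-\int\Lambda\dd\mu=v^\Lambda(0,0,0).
\]
With $b=b^\Lambda$, Proposition~\ref{prop:sandwich} for $r=0$ gives $\tau_b\le\tau\le\tau_b^\circ$. By Proposition~\ref{prop:cross}, $\tau=\tau_b$ almost surely. In particular, $\tau_b$ has law $\mu$ and attains $V$.

\smallskip
\noindent\emph{Part (i).} If $V=\infty$, then $\tau_R$ is a maximizer by Theorem~\ref{thm:tail}. Let $V<\infty$. The reward $\phi(m)+\frac1n\frac m{1+m}$ is strictly increasing and has a finite value, which is at least $V$. By (ii) it has a maximizer $\tau_{b_n}\sim\mu$, and $\E[\phi(M_{\tau_{b_n}})]\ge V-1/n$. By Lemma~\ref{lem:compact}, a subsequence converges almost surely to some $\tau_b\sim\mu$. Upper semicontinuity of $\phi$ and uniform integrability give $\E[\phi(M_{\tau_b})]\ge V$.

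\smallskip
\noindent\emph{Part (iii).} Let $b=b^\Lambda$ and $0<r<H$. The function $\phi(W^*_\sigma)-\Lambda(\sigma)$ is upper semicontinuous, and for $\sigma\le H$ it is bounded above by the integrable variable $\phi(W^*_H)$. By (R1), its expectation attains a maximum over the rules with $r\le\sigma\le H$, say at $(B,\tau^r)$. The maximum is finite, since $\sigma=r$ is admissible. By Propositions~\ref{prop:sandwich} and \ref{prop:cross}, $\tau^r=\tau_b$ almost surely on $\{\tau_b>r\}$. For a rule with $\sigma\sim\mu$, comparing $\sigma\vee r$ with $\tau^r$ gives
\[
 \E[\phi(W^*_\sigma)]-\int\Lambda(t\vee r)\,\mu(\mathrm dt)
 \le\E[\phi(M_{\tau_b})]+\E[\phi(M_H);\tau_b\le r]-\int_{(r,\infty)}\Lambda\dd\mu.
\]
Letting $r\downarrow0$ gives $\E[\phi(W^*_\sigma)]\le\E[\phi(M_{\tau_b})]$. \qed

\subsection{The multiplier and the shape of the boundary}

The first proof follows Bismut's derivation of Clark's formula by a change of drift \cite{Bi}. Optimality removes the need to differentiate $\tau$.

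\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
We work in the filtration of $B$. The variable $F:=\phi(M_\tau)-\Lambda(\tau)$ is integrable, with mean $D:=v^\Lambda(0,0,0)$. By martingale representation, $\E[F|\cF_t^B]=D+\int_0^t\gamma\dd B$, and $F=D+\int_0^\tau\gamma\dd B$. Let $\Delta$ be the predictable projection of $\phi'(M_\tau)\1_{\{M_\tau>M_t\}}$. We must show that $\gamma=\Delta$.

Let $\eta$ be bounded and predictable, vanishing after a deterministic time, and such that $N:=\int\eta\dd B$ is bounded. Put $h_t:=\int_0^t\eta_s\dd s$. For $\varepsilon\in\R$, the process $B-\varepsilon h$ is a Brownian motion under the measure with the bounded density $\mathcal E_\varepsilon:=\exp(\varepsilon N_\infty-\varepsilon^2\langle N\rangle_\infty/2)$. Under this measure, $(B-\varepsilon h,\tau)$ is a rule admissible at $0$. Its maximum is at least $M_\tau-\varepsilon h_\theta$, where $\theta$ is the first time $B$ reaches $M_\tau$. Hence
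\[
 f(\varepsilon):=\E\big[\mathcal E_\varepsilon\big(\phi(M_\tau-\varepsilon h_\theta)-\Lambda(\tau)\big)\big]\le D=f(0).
\]
We have $M_\tau>0$ almost surely, and $1+\phi(m+a)\le e^{C|a|}(1+\phi(m))$. By dominated convergence, $f$ is differentiable at $0$, and so $f'(0)=0$. Since $\{\theta>t\}=\{M_\tau>M_t\}$, this reads
\begin{equation}\label{eq:ibp}
 \E[FN_\infty]=\E[\phi'(M_\tau)h_\theta]=\E\int_0^\infty\eta_t\Delta_t\dd t.
\end{equation}
Let $\alpha:=\operatorname{sgn}(\gamma-\Delta)$, and let $\rho_k$ be the first time $t+\int_0^t\gamma_s^2\dd s+|\int_0^t\alpha\dd B|$ reaches $k$. For $\eta=\alpha\1_{[0,\rho_k]}$, the left side of \eqref{eq:ibp} equals $\E\int\eta_t\gamma_t\dd t$. Thus $\E\int_0^{\rho_k}|\gamma_t-\Delta_t|\dd t=0$ for every $k$, which proves \eqref{eq:hedge}.

The stochastic integral in \eqref{eq:hedge} does not involve $\Lambda$, and $\tau\sim\mu$. This gives the last assertion.
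\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
At the point $(t,m+y,m)$, the gain integrand is $\phi(m+\ell)-\phi(m)$ with $\ell=(y+W^*_\sigma)^+$. So $v^\Lambda(t,m+y,m)$ is nondecreasing in $m$ for convex $\phi$, and nonincreasing for concave $\phi$. This proves (i).

For (ii), let $q\in(0,1)$ and $\mu_q:=q\delta_1+(1-q)\delta_2$. The convolution of $\mu_q$ with the uniform law on $[0,1/n]$ is atomless, and its value is at least that of $\mu_q$. Apply Lemma~\ref{lem:compact} to drawdown maximizers for these laws. Since $\phi$ is upper semicontinuous and $\phi(M_3)$ is integrable, the limit $\tau$ is a drawdown maximizer for $\mu_q$.

Write $Y:=B-M$. Almost surely $\{\tau=1\}=\{Y_1\le y_q\}$, where $y_q$ is the $q$-quantile of $Y_1$. As $q$ varies, $y_q$ takes every negative value. For $A\in\cF_1^B$, the time $2-\1_A$ has expected reward $\E[\phi(M_2)]-\E[g(Y_1,M_1);A]$, where
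\[
 g(y,m):=\sqrt{2/\pi}\int_0^\infty\big(\phi(m+\ell)-\phi(m)\big)e^{-(\ell-y)^2/2}\dd\ell.
\]
So for each $y<0$, the event $\{Y_1\le y\}$ minimizes $\E[g(Y_1,M_1);A]$ among events of the same probability. The pair $(Y_1,M_1)$ has a positive density on $(-\infty,0)\times(0,\infty)$. Exchanging sets of equal probability, we find a constant $c(y)$ such that, almost everywhere, $g(y',m)\le c(y)$ for $y'<y$ and $g(y',m)\ge c(y)$ for $y<y'<0$.

For almost every $m$, the monotone function $g(\cdot,m)$ is finite on $(-\infty,0)$, hence continuous there by dominated convergence. So for $m$ in a set of full measure, $g(y,m)=c(y)$ at all rational $y<0$, and $g(\cdot,m)$ does not depend on $m$. Up to a factor depending only on $y$, $g(y,m)$ is the Laplace transform at $-y$ of $\ell\mapsto(\phi(m+\ell)-\phi(m))e^{-\ell^2/2}$. By uniqueness of Laplace transforms and right-continuity, $\phi(m+\ell)-\phi(m)=\phi(\ell)$ for all $m,\ell\ge0$. A monotone additive function is linear.
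\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

Rules remain pairs of a driving Brownian motion and a stopping time, so (R1)--(R3) are unchanged. The equation can be solved pathwise. The map $(t,x,W)\mapsto X^{t,x}[W]$ is continuous, is nondecreasing in $x$, and has the flow property. These facts give the semicontinuity, monotonicity and Markov properties used above, including the monotonicity of $h_x$ in the proof of Theorem~\ref{thm:tail}.

By Girsanov's theorem, the law of $X^{t,x}-x$ is equivalent to Wiener measure on bounded time intervals. Thus the process has atomless marginals and full support, and at a fixed positive time it is almost surely strictly below its running maximum. Also, \eqref{eq:crossclaim} for $t<T$ depends only on the path on $[0,T]$, so Proposition~\ref{prop:cross} carries over. Only two lemmas use more than this.

In Lemma~\ref{lem:strict}, let $\zeta$ be the meeting time of $X^{t,x'}[W']$ and $X^{t,x}[W]$, and define $W''$ as before. Then $X^{t,x'}[W'']$ follows the first process up to $\zeta$ and the second afterwards. The proof concludes by full support.

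In Lemma~\ref{lem:perturb}, keep $c_n$, $W^n$ and $\Q_n$. Fix $(t,x)$ and a path, and write $X=X^{t,x}[W]$ and $d^n_s:=X^{t,x}[W^n]_{c_ns}-X_s$. Let $L$ be a Lipschitz constant of $\kappa$. The paths $X^{t,x}[W^n]$ are bounded on $[0,T]$ uniformly in $n$, and $1-c_n=O(n^{-2})$. So, uniformly in $s\le T$,
\[
 d^n_s=\int_0^sa^n_rd^n_r\dd r+\frac sn+O(n^{-2})\qquad\text{with }|a^n_r|\le L.
\]
Variation of constants gives $d^n_s\ge se^{-LT}/n-O(n^{-2})$. If $X^*_\sigma=X_\theta>x$ with $\theta\le\sigma$, then $\theta>0$, and hence $d^n_\theta>0$ for large $n$. This is the required conclusion on $\{X^*_\sigma>x\}$. With these two changes, the proofs of Theorems~\ref{thm:tail}, \ref{thm:dual} and \ref{thm:main} apply as written. \qed

\end{document}
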